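# An almost linear time algorithm for the best insertion move in the parallel row ordering problem with nonnegative flows

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Local search; Facility layout; Parallel row ordering problem; Fine-grained complexity

## Abstract

In the parallel row ordering problem (PROP), $n$ facilities are ordered within prescribed rows so as to minimize the total flow-weighted distance. Palubeckis proved that the gains of all insertion moves can be listed in optimal time $\Theta(n^2)$. Local search, however, uses only the best of these moves. We ask whether this move can be found without evaluating the others. If the flows are nonnegative and the $m$ nonzero ones are given as a list, we find a best insertion move for every facility in $(n+m)n^{o(1)}$ arithmetic operations in total. The algorithm is exact and deterministic, and it allows arbitrary facility lengths and any number of rows. It improves on the quadratic bound whenever $m\le n^{2-\varepsilon}$ for a fixed $\varepsilon>0$. We also identify two limits of this result. Finding a best interchange move is as hard as 3SUM, even when $m<n$. If negative flows are permitted, finding a best insertion move is as hard as detecting a triangle in a sparse graph.

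## 1. Introduction

Row layout models describe plants in which machines stand side by side along a material handling path. In the parallel row ordering problem (PROP), due to Amaral [1], every facility is assigned in advance to one of two rows, and only the order within each row has to be chosen. The same model with one row is the single row facility layout problem (SRFLP). With more rows it is known as the $k$-PROP. Large instances are usually handled by heuristics built around local search (LS).

Let $U$ be a set of $n\ge2$ facilities, partitioned into rows. Facility $u$ has length $L_u>0$, and the flow between $u$ and $v$ is $w_{uv}=w_{vu}$. Flows are nonnegative everywhere except in Section 3.2. A solution $p$ consists of a permutation of each row. Each row starts at coordinate 0 and has no gaps. Writing $x_u$ for the center of $u$, the objective is to minimize

$$F(p)=\sum_{\{u,v\}\subseteq U}w_{uv}\,|x_u-x_v|. \tag{1}$$

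An *insertion* moves one facility to another position in its row. An *interchange* swaps two facilities of the same row. The *gain* of a move is the resulting change in $F$, and a *best* move is one of minimum gain.

Palubeckis [2] showed that all insertion gains for the PROP can be computed in $O(n^2)$ time. This is optimal because there are $\Theta(n^2)$ of them. That argument does not apply to the single move that his procedure goes on to perform. Moreover, a machine often exchanges material with only a few others, so the number $m$ of pairs with nonzero flow can be much smaller than $n^2$. This leads to our question: *is the cost of an LS iteration determined by the size of the neighborhood, or only by the size $n+m$ of the instance?*

We assume that the nonzero flows are given as a list. Arithmetic operations and comparisons take unit time, and logarithms are to base 2.

### 1.1. Related work

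Exact methods for the PROP were developed in [1,3], and an iterated local search in [4]. Work on the complexity of row layout neighborhoods has concentrated on evaluating every move. Palubeckis [5] gave quadratic procedures for the SRFLP. Herrán et al. [6] evaluated insertions in multi-row layouts in $O(n^3)$ time. To our knowledge, the $O(n^2)$ bound of [2] is the best available for finding a best insertion in the PROP, even when $m=O(n)$.

The difference between listing moves and finding the best one has been studied for other problems. Our question is modeled on the work of de Berg et al. [7], who obtained faster algorithms and conditional lower bounds for $k$-opt moves in the traveling salesman problem. Sparsity was exploited by Sakuraba and Yagiura [8] for the linear ordering problem and by Paul [9] for the quadratic assignment problem. Rohwedder et al. [10] related a scheduling neighborhood to $k$-SUM. The particular difficulty of the PROP is that an insertion slides a whole block of facilities past the other row, by a distance that depends on the facility being moved.

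We borrow several tools. Ergun and Orlin [11] used piecewise linear functions to express the cost of shifting a block of jobs. Overmars and van Leeuwen [12] represented a planar convex hull by a tree of common tangents, called bridges. Hulls of moving points were studied by Basch et al. [13], and hulls under piecewise affine updates by Shen Xin [14]. Our counting argument uses the elementary bound for Davenport–Schinzel sequences of order two [15]. The new step is to store only *one endpoint* of each bridge. We show that this endpoint changes rarely as the shift varies, and that it suffices for answering queries.

### 1.2. Contributions of this paper

- For nonnegative flows and any number of rows, we find a best insertion for every facility in total time $O((n+m)4^{\sqrt{\log n}}\log^7 n)$ (Theorem 1). Up to a factor $n^{o(1)}$, this is the time needed to read the instance.
- We reduce 3SUM to finding a best interchange in PROP instances with $m<n$ (Theorem 2). Thus the two standard neighborhoods have different complexity, unless 3SUM can be solved in almost linear time.
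- We show that Theorem 1 does not extend to flows of both signs, unless triangles can be detected in time almost linear in the number of edges (Theorem 3).

Section 2 develops the algorithm, Section 3 contains the two reductions, and Section 4 concludes.

## 2. Finding the best insertion

We fix a solution and one of its rows. The facilities of this row are renamed $1,\dots,N$ from left to right, and $U'$ denotes the set of facilities in all other rows. Until the proof of Theorem 1 we consider only moves to the right. Table 1 collects the notation.

**Table 1.** Main notation of Section 2.

| Notation | Explanation |
|---|---|
| $X_l=L_1+\dots+L_l$ | Right end of facility $l$ |
| $\Lambda$ | Increasing list of the distinct lengths in the row |
| $\deg(k)$ | Number of nonzero flows at facility $k$ |
| $\Delta(k,l)$ | Gain of moving facility $k$ to position $l$ |
| $H_l(\lambda)$ | Prefix sum of the shift costs (2) |
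| $M(J)$ | Number of breakpoints of an interval $J$ of positions |
| $e_I(\lambda)$ | Right endpoint of the bridge at tree node $I$ |
| $\Gamma$ | The number $8\cdot4^{\sqrt{\log n}}$ |

### 2.1. Move gains

For $1\le i\le N$ and real $\lambda$, define

$$h_i(\lambda)=\lambda\Big(\sum_{j=i+1}^{N}w_{ij}-\sum_{j=1}^{i-1}w_{ij}\Big)+\sum_{v\in U'}w_{iv}\big(|x_i-x_v-\lambda|-|x_i-x_v|\big), \tag{2}$$

and let $H_l=h_1+\dots+h_l$. Since the flows are nonnegative, each $h_i$ is convex.

Every nonzero flow $w_{iv}$ with $v\in U'$ gives a *breakpoint* $x_i-x_v$ of $h_i$. The breakpoints of an interval $J\subseteq\{1,\dots,N\}$ are those of the functions $h_i$, $i\in J$. Their number, counted with multiplicity, is $M(J)$. We write $M$ for this number when $J$ is the whole row.

**Proposition 1.** *For each $k$, the set $\{k+1,\dots,N\}$ can be split into at most $\deg(k)+1$ intervals, on each of which*

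$$\Delta(k,l)=H_l(L_k)-\tau X_l+c \tag{3}$$

*with $\tau$ and $c$ independent of $l$. Given the coordinates and $H_k(L_k)$, the intervals and constants can be found in $O((\deg(k)+1)\log n)$ time.*

**Proof.** Put $\lambda=L_k$ and $\theta=X_l-X_k$. The move takes $k$ to the right by $\theta$ and the block $k+1,\dots,l$ to the left by $\lambda$.

Consider the coefficient of each flow in $H_l(\lambda)-H_k(\lambda)$. It is zero for a pair inside the block. It is $\lambda$ for a pair joining the block to some $j>l$, and $-\lambda$ for a pair joining it to some $j\le k$. For a pair joining the block to $U'$, it is the change in distance. Hence all pairs not containing $k$ are accounted for correctly.

For $k<v\le l$, the distance between $k$ and $v$ changes by $\theta-2(x_v-x_k)+\lambda$, of which $-\lambda$ has already been counted. Therefore

$$\Delta(k,l)=H_l(\lambda)-H_k(\lambda)+\sum_{v\ne k}w_{kv}\varphi_v,$$

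where

$$\varphi_v=\begin{cases}\theta & \text{if } 1\le v<k,\\ \theta-2(x_v-x_k-\lambda)&\text{if } k<v\le l,\\ -\theta&\text{if } l<v\le N,\\ |x_k+\theta-x_v|-|x_k-x_v|&\text{if } v\in U'.\end{cases}$$

As $l$ increases, each $\varphi_v$ switches at most once from one affine function of $X_l$ to another. For each $v$ with $w_{kv}\neq0$ we locate the switch by binary search. We then sort the switches and accumulate the coefficients. □

It remains to answer queries of the following kind. Given $\lambda\in\Lambda$, a real $\tau$ and an interval of positions, minimize

$$G_l=H_l(\lambda)-\tau X_l$$

over that interval. This is an extreme point query for the points $(X_l,H_l(\lambda))$. There may be $N$ different values of $\lambda$, so we cannot afford to construct the point set for each of them.

Let $\mathcal T$ be a balanced binary tree with leaves $1,\dots,N$. We identify each node with the interval of its leaves. At a node $J$ we store the sorted breakpoints of $J$ and the affine pieces of $\sum_{i\in J}h_i$. Once the flows have been read, this takes $O((N+M)\log^2n)$ time. Any interval is a disjoint union of $O(\log n)$ nodes, so any value $H_l(\lambda)$ can then be computed in $O(\log^2n)$ time.

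### 2.2. Right endpoints of bridges

For $a<l$, and for an interval $A$ lying to the left of $l$, define

$$\sigma_{al}(\lambda)=\frac{H_l(\lambda)-H_a(\lambda)}{X_l-X_a},\qquad \gamma^A_l(\lambda)=\max_{a\in A}\sigma_{al}(\lambda).$$

Both functions are convex. We omit the argument $\lambda$ when it is fixed. For every $\tau$,

$$G_l-G_a=(X_l-X_a)(\sigma_{al}-\tau), \tag{4}$$

and taking the maximum over $a\in A$ gives

$$\operatorname{sign}\Big(G_l-\min_{a\in A}G_a\Big)=\operatorname{sign}(\gamma^A_l-\tau). \tag{5}$$

Let $l<l'$ lie to the right of $A$, and take $\tau=\gamma_l^A$. Then $G_l=\min_{a\in A}G_a$ by (5). Hence $\gamma^A_{l'}-\tau$, $G_{l'}-G_l$ and $\sigma_{ll'}-\tau$ have the same sign, and so

$$\gamma^A_l<\gamma^A_{l'}\iff\gamma^A_l-\sigma_{ll'}<0. \tag{6}$$

For an interval $J$ to the right of $A$, let $e(A,J,\lambda)$ be the largest $l\in J$ that minimizes $\gamma_l^A(\lambda)$. For a node $I$ with left child $A$ and right child $B$, put $e_I(\lambda)=e(A,B,\lambda)$. Geometrically, this is the right endpoint of the lower common tangent of the two children.

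A *run* of a sequence is a maximal block of equal consecutive terms. To *cut* $\Lambda$ at $b$ means to separate the values $\lambda\le b$ from the values $\lambda>b$.

**Proposition 2.** *For any interval $A$ and any interval $J$ to its right, the sequence $(e(A,J,\lambda))_{\lambda\in\Lambda}$ has at most $\Gamma\,(|J|+M(J))$ runs.*

**Proof.** Suppose that the sequence takes the values $l,l',l$ at $\lambda<\lambda'<\lambda''$, where $l<l'$. By (6) and the tie-breaking rule, $\gamma_l^A-\sigma_{ll'}$ is negative at $\lambda$ and $\lambda''$ and nonnegative at $\lambda'$. It is therefore not convex on $[\lambda,\lambda'']$. Since $\gamma^A_l$ is convex, $\sigma_{ll'}$ is not affine there. Consequently,

$$\text{some } h_i \text{ with } l<i\le l' \text{ has a breakpoint in }(\lambda,\lambda''). \tag{7}$$

For a subinterval $J'\subseteq J$, consider the subsequence of the terms that belong to $J'$, and let $R(J')$ be its number of runs. Suppose that $J'$ is split into at most $K$ intervals $J_1,J_2,\dots$. We claim that

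$$R(J')\le2\sum_jR(J_j)+2K\,M(J'). \tag{8}$$

Cut $\Lambda$ at all breakpoints of $J'$. This divides the subsequence for $J'$ into parts. By (7), no part contains a pattern $l,l',l$ with $l<l'$, whether or not the three terms are consecutive. The smallest value in a part thus forms a single run, and deleting it lowers the number of runs by at most two. By induction, a part with $q$ distinct values has at most $2q$ runs.

Now count the distinct values from $J_j$ in each part, and sum over the parts. The result is at most $R(J_j)+M(J')$, because each cut splits at most one run of the subsequence for $J_j$. Summing over $j$ proves (8).

Next we show that $|J'|\le K^t$ implies

$$R(J')\le2^t|J'|+(2^{t+1}-2)K\,M(J').$$

This is clear for $t=0$. For $t>0$, split $J'$ into at most $K$ intervals of size at most $K^{t-1}$. The bound then follows from (8), the induction hypothesis and $\sum_jM(J_j)=M(J')$.

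Finally, choose $t=\lceil\sqrt{\log n}\rceil$ and $K=2^t$. Then $K^t\ge n$, and $R(J)\le2^{2t+1}(|J|+M(J))\le\Gamma(|J|+M(J))$. □

The argument is one-sided. The left endpoint of a bridge is governed by a minimum of convex functions, which need not be convex. We therefore have to answer queries without knowing the left endpoints.

### 2.3. Answering queries

**Proposition 3.** *Fix $\lambda$ and a node $I$ with left child $A$ and right child $B$. Let $e=e_I(\lambda)$ and $\sigma^+=\min\{\sigma_{eb}\mid b\in B,\ b>e\}$, where $\min\emptyset=+\infty$.*

*(a) If $\tau\ge\sigma^+$, then $B$ contains a minimizer of $G$ over $I$. Otherwise, $A\cup\{e\}$ contains one.*

*(b) If $\sigma^+$ is finite and $\tau=\sigma^+$, then $e$ minimizes $G$ over $I$.*

*(c) We have*

$$\sigma^+=\min\{\sigma_{e,\,e_J(\lambda)}\mid J\subseteq B\text{ is a node whose left child contains }e\}. \tag{9}$$

**Proof.** Let $\beta=\gamma^A_e$. For $\tau=\beta$, Equation (5) gives $G_e=\min_{a\in A}G_a\le G_l$ for all $l\in B$. By (4), it follows that $\sigma_{ae}\le\beta$ for all $a<e$ in $I$, and that $\beta\le\sigma^+$. Using (4) again, $e$ minimizes $G$ over $I$ whenever $\beta\le\tau\le\sigma^+$. This proves (b).

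If $\tau\ge\beta$, then $G_e\le\min_{a\in A}G_a$ by (5), so $B$ contains a minimizer. If $\tau<\beta$, then (5) shows that all minimizers lie in $A$. Together with the preceding paragraph, this proves (a).

Every index $e_J(\lambda)$ in (9) lies in $B$ to the right of $e$. So the right-hand side of (9) is at least $\sigma^+$, and we may assume that $\sigma^+$ is finite. Let $b$ be the largest index attaining $\sigma^+$, and take $\tau=\sigma^+$. Then $G_b=G_e=\min_{l\in I}G_l$, and $G_l>G_e$ for all $l>b$ in $I$.

Let $J$ be the lowest node containing both $e$ and $b$, with children $A'\ni e$ and $B'\ni b$. The minimum of $G$ over $A'$ is $G_e$. By (5), $\gamma_l^{A'}\ge\tau$ for all $l\in B'$, with equality for $l=b$ and strict inequality for $l>b$. Hence $e_J(\lambda)=b$, which proves (c). □

The *table* of an internal node $I$ is the list of runs of $(e_I(\lambda))_{\lambda\in\Lambda}$. It yields any value $e_I(\lambda)$ by binary search. Algorithm 1 uses the tables to reduce a node to $O(\log n)$ candidate positions.

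**Algorithm 1** Descent in the tree.

```
Input: Node I, shift λ ∈ Λ, slope τ.
Output: A set of O(log n) positions in I.
1: Y ← ∅
2: while I is not a leaf do
3:    e ← e_I(λ); add e to Y
4:    Compute σ⁺ by (9)
5:    if τ ≥ σ⁺ then I ← right child of I
6:    else I ← left child of I end if
7: end while
8: return Y ∪ I
```

**Proposition 4.** *Suppose that the tables of all internal nodes in the subtree of $I_0$ are available, and let $\lambda\in\Lambda$. Each of the following can be computed in $O(\log^4n)$ time:*

*(a) a minimizer of $G$ over $I_0$, for any given $\tau$;*

*(b) the value $\gamma_l^{I_0}(\lambda)$, for any given $l$ to the right of $I_0$.*

**Proof.** Run Algorithm 1 from $I_0$. By Proposition 3(a), the set $Y\cup I$ always contains a minimizer over $I_0$. There are $O(\log n)$ iterations. Each evaluates $O(\log n)$ slopes in (9), at a cost of $O(\log^2n)$ per slope. Comparing the returned positions proves (a).

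For (b), replace the test in Line 5 by $\sigma_{el}\ge\sigma^+$. Let $I$ be the current node. If $\sigma^+$ is finite, apply (4), (5) and Proposition 3(b) with $\tau=\sigma^+$. They show that $\gamma^I_l-\sigma^+$, $G_l-G_e$ and $\sigma_{el}-\sigma^+$ have the same sign. The new test is therefore equivalent to $\gamma_l^I\ge\sigma^+$. This also holds if $\sigma^+=+\infty$, since both tests then fail.

Now take $\tau=\gamma^I_l$. By (4) and (5), the minimizers of $G$ over $I$ are exactly the indices $a\in I$ that maximize $\sigma_{al}$. By Proposition 3(a), one of them equals $e$ or lies in the chosen child. Hence $Y\cup I$ always contains a maximizer of $\sigma_{al}$ over $I_0$, and it suffices to compare the returned positions. □

### 2.4. Building the tables

**Proposition 5.** *All tables can be constructed in $O(\Gamma\,(N+M)\log^7n)$ time.*

**Proof.** We process children before their parents. Consider a node $I$ with children $A$ and $B$. By Proposition 4(b), we can evaluate $\gamma^A_l(\lambda)$ for $l\in B$ and $\lambda\in\Lambda$ in $O(\log^4n)$ time. We compute the runs of $e(A,J,\cdot)$ for all nodes $J$ in the subtree of $B$, again from the bottom up. The case $J=B$ gives the table of $I$.

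A leaf $J$ has a single run. Suppose that $J$ has left child $J_1$ and right child $J_2$. Cut $\Lambda$ wherever $e(A,J_1,\cdot)$ or $e(A,J_2,\cdot)$ changes, and at all breakpoints of $J$. By Proposition 2, this produces $O(\Gamma(|J|+M(J)))$ segments, which can be found in $O(\log n)$ time per cut.

On one segment, $l=e(A,J_1,\lambda)$ and $l'=e(A,J_2,\lambda)$ are constant. By (6), $e(A,J,\lambda)$ equals $l$ where

$$g(\lambda)=\gamma_l^A(\lambda)-\sigma_{ll'}(\lambda)$$

is negative, and equals $l'$ elsewhere. On the real interval spanned by the segment, $\sigma_{ll'}$ is affine, so $g$ is convex. A binary search on the signs of consecutive differences finds a minimum of $g$ on the segment. Two more binary searches, one on each side of this minimum, find the range where $g<0$. A segment thus takes $O(\log^5n)$ time. After all segments are processed, we merge adjacent runs with equal values.

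The pair $(I,J)$ costs $O(\Gamma(|J|+M(J))\log^5n)$. Each position belongs to $J$ for $O(\log^2n)$ such pairs, and the bound follows. □

We can now state the main result.

**Theorem 1.** *Consider a solution of a PROP instance with any number of rows, $n$ facilities of arbitrary positive lengths, and a list of $m$ nonzero flows, all of them positive. For every facility that is not alone in its row, a best insertion of that facility and its gain can be found deterministically, in total time*

$$O\big((n+m)\,4^{\sqrt{\log n}}\log^7n\big)=(n+m)\,n^{o(1)}.$$

*After this computation, the insertion moves can be listed in nondecreasing order of gain in $O(\log^5n)$ time per move.*

**Proof.** Build the tables for every row. The values of $N$ sum to $n$ and the values of $M$ sum to at most $2m$, so by Proposition 5 this fits within the stated time.

Proposition 1 partitions all moves to the right into at most $n+2m$ families, each consisting of a facility and an interval of target positions. An interval is a union of $O(\log n)$ nodes. By (3) and Proposition 4(a), a best move in a family is found in $O(\log^5n)$ time.

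For moves to the left in a given row, reflect the coordinates by $x\mapsto X_N-x$ and repeat the construction. This is valid because the other rows enter only through the fixed numbers $x_v$. Taking the best result for each facility proves the first claim.

For the second claim, keep the families in a priority queue ordered by their best gains. After reporting the best move of a family, delete its target position from the interval. At most two intervals remain. Query them and insert them into the queue. □

In particular, an iteration of steepest descent and a test of local optimality both take $(n+m)n^{o(1)}$ time. The second claim lets a tabu search skip forbidden moves at polylogarithmic cost each.

When the number $D$ of distinct lengths is small, the tables are unnecessary. For each $\lambda\in\Lambda$, one can compute all points $(X_l,H_l(\lambda))$, build the lower hull at each node of $\mathcal T$, and answer the queries of Proposition 1 by binary search. This simpler variant takes $O((Dn+m)\log^2n)$ time.

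## 3. Limits of almost linear search

### 3.1. Interchange moves

An instance of 3SUM consists of nonempty sets $S,T,C\subseteq\{1,\dots,V-1\}$, each of size at most $\nu$, where $V=\nu^{O(1)}$. The question is whether $b-a\in C$ for some $a\in S$ and $b\in T$. Alman and Vassilevska Williams [16] recently gave a truly subquadratic algorithm, and Carmel [17] obtained a randomized $O(\nu^{1.921})$ bound. These bounds remain far from linear.

**Theorem 2.** *Let $\alpha>1$. Suppose that a best interchange can be found in $O(n^\alpha)$ time for two-row instances with $m<n$ whose lengths and nonnegative flows are polynomially bounded integers. Then 3SUM can be solved in $O(\nu^\alpha)$ time. This holds even if the second row consists of one facility and every nonzero flow involves that facility.*

**Proof.** Put $Z=10V$ and $C'=C\cup\{-V,V\}$. Let $\psi$ be the piecewise linear function on $[-V,V]$ that interpolates $\delta^2$ at the points of $C'$. Then $\psi(\delta)\ge\delta^2$, with equality exactly on $C'$. If $c^-<c<c^+$ are consecutive in $C'$, the slope of $\psi$ increases by $c^+-c^-$ at $c$. Therefore

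$$\psi(\delta)=\sum_{c\in C}\frac{c^+-c^-}{2}\,|\delta-c|+\eta\delta+\text{const}, \tag{10}$$

where $\eta=(\min C+\max C)/2$. Set $\kappa=\max T-\max S$ and $\mu=(\kappa-Z-\eta)/2$.

The second row consists of a facility $z$ of length $2y$, where $y$ is specified below. The *weight* of any other facility is its flow to $z$. The first row has three consecutive parts.

1. For each $a\in S$, in increasing order, there is a facility $s_a$ of length $10Z+a$ and weight 0. Between consecutive $s_a$ and $s_{a'}$ there is a unit-length *separator* of weight $a'-a$.
2. For each $c\in C'$, in decreasing order, there is a unit-length facility $r_c$. Fillers of weight 0 are placed between them so that the center of $r_c$ is $y-Z-c$ for a common number $y$. For $c\in C$, the weight of $r_c$ is $(c^+-c^-)/2$. The two *guards* $r_V$ and $r_{-V}$ have weights $\Omega+\mu$ and $\Omega-\mu$, where $\Omega$ is a large integer.
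3. For each $b\in T$, in decreasing order, there is a facility $t_b$ of length $11Z+b$ and weight 0. Between consecutive $t_b$ and $t_{b'}$ there is a unit-length separator of weight $b-b'$.

Interchange $s_a$ and $t_b$, and let $\delta=b-a\in(-V,V)$. Every facility between them moves to the right by $Z+\delta$, so $r_c$ ends at distance $|\delta-c|$ from $y$. The distances of the guards from $y$ sum to $2V$, and the guards contribute $2\Omega V-2\mu\delta$ to $F$.

The shifted separators of part 1 have total weight $\max S-a$ and stay to the left of $y$. Those of part 3 have total weight $\max T-b$ and stay to the right of $y$. Together they change $F$ by $(\kappa-\delta)(Z+\delta)$. By (10) and the choice of $\mu$, the gain is

$$\text{const}+\psi(\delta)-\delta^2+(\kappa-Z-\eta-2\mu)\delta=\text{const}+\psi(\delta)-\delta^2, \tag{11}$$

where the constant does not depend on $a$ or $b$.

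We claim that every other interchange leaves some guard at distance greater than $2V$ from $y$. This is clear if the two guards are swapped with each other. Otherwise, take a guard that is not one of the swapped facilities. To come within $2V$ of $y$, it must move to the right by an amount in $[7V,13V]$. Its displacement is either zero or $L_v-L_u$, where the swapped facilities $u$ and $v$ lie to its left and right, respectively. Here $L_u\le2V$ unless $u$ is some $s_a$, in which case $100V<L_u<101V$. Likewise, $L_v\le2V$ unless $v$ is some $t_b$, in which case $110V<L_v<111V$. Only a pair $s_a,t_b$ has a difference in the required range, which proves the claim.

The distances of the guards from $y$ are integers. The objective equals $\Omega$ times their sum, plus a polynomially bounded term that does not depend on $\Omega$. For a sufficiently large, polynomially bounded $\Omega$, all weights are therefore nonnegative and every best interchange swaps some $s_a$ with some $t_b$. By (11), the 3SUM instance has a solution if and only if this pair satisfies $b-a\in C$.

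All lengths are integers, and multiplying the flows by 4 makes them integers as well. The instance has $n=O(\nu)$ and $m<n$, and it is built in $O(\nu\log\nu)$ time. □

Palubeckis [2] conjectured that all interchange gains can be listed in $O(n^2)$ time, as the insertion gains can. Theorem 2 does not decide that conjecture. It shows that the two neighborhoods behave differently when only the best move is wanted, unless 3SUM has an almost linear algorithm.

### 3.2. Flows of both signs

A negative flow can express that two facilities should be kept apart. The gain formulas of [2] and Proposition 1 are linear in the flows and remain valid in this case. Propositions 2 and 5, however, rely on convexity.

We relate the signed case to triangle detection in a graph with $E$ edges. The classical bound for this problem is $O(E^{2\omega/(\omega+1)})$, where $\omega\ge2$ is the exponent of matrix multiplication [18]. It has been conjectured that time $E^{1+o(1)}$ is impossible [19].

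**Theorem 3.** *Let $\alpha>1$. Suppose that a best insertion can be found in $O((n+m)^\alpha)$ time for two-row instances with polynomially bounded integer data and flows of both signs. Then a triangle in a graph with $E$ edges can be detected in $O(E^\alpha)$ time.*

**Proof.** Let the vertices be $1,\dots,\nu$, none of them isolated. An *arc* is an ordered pair of adjacent vertices. The first row contains, in this order:

1. a facility $s_{ab}$ of length $2(a\nu+b)$ for each arc $(a,b)$;
2. a facility $g$ of length $8\nu^2$, whose right end we denote by $X^*$;
3. a facility $t_{cd}$ for each arc $(c,d)$, in lexicographic order, with lengths chosen so that its right end is $X^*+2(c\nu+d)$.

These lengths are positive and even, so the centers are integers in every ordering of the row. We first assign to each facility a *potential*, which is a function of its position. We then realize the potentials by flows.

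For an integer $\lambda\ge1$, let

$$Q_c(\lambda)=\begin{cases}c\nu(\lambda-2a\nu)&\text{if }2a\nu<\lambda\le2(a+1)\nu\text{ for a neighbor }a\text{ of }c,\\3\nu^3&\text{otherwise.}\end{cases}$$

Put $\Psi_{cd}(\lambda)=d^2+Q_c(\lambda)$ for $\lambda\ge1$, and $\Psi_{cd}(\lambda)=0$ for $\lambda\le0$. The potentials are defined as follows.

- If $t_{cd}$ is displaced to the left by $\lambda$, its potential is $\Psi_{cd}(\lambda)-\Psi_{c'd'}(\lambda)$, where $(c',d')$ is the preceding arc. For the first arc, nothing is subtracted.
- If the right end of $s_{ab}$ is at $X^*+\xi$ with $0<\xi\le2\nu(\nu+1)$, its potential is $b^2-b\xi$. Otherwise, it is zero.
- Facility $g$ has potential zero. In addition, $g$ and the first facility of part 3 each receive a term $-\Omega$ whenever they are strictly to the left of their initial positions.

Initially all potentials vanish. Move $s_{ab}$ to the position just after $t_{cd}$, and let $\lambda=2(a\nu+b)$. The potentials in part 3 telescope, and the total potential becomes

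$$-2\Omega+(b-d)^2+\big(Q_c(\lambda)-2bc\nu\big). \tag{12}$$

The last term is zero if $a$ and $c$ are adjacent, and positive otherwise. Hence (12) is at least $-2\Omega$, with equality exactly when $b=d$ and $a,b,c$ form a triangle. No other insertion in the first row moves both $g$ and its successor to the left. For a sufficiently large, polynomially bounded $\Omega$, the moves covered by (12) thus have negative total potential and are better than all other insertions in this row.

To realize the potentials, write the potential of $u$ as a function $P_u$ of its center, defined on the integers. It is constant for all small arguments and constant for all large arguments. With $P_u''(y)=P_u(y+1)-2P_u(y)+P_u(y-1)$, we have $\sum_yP''_u(y)=0$ and

$$P_u(x)=\text{const}+\tfrac12\sum_yP_u''(y)\,|x-y|. \tag{13}$$

Indeed, both sides have the same second differences, and both are constant for large $x$.

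Each potential has $O(1)$ nonzero second differences, except that of the first $t_{cd}$ for each $c$. For that facility, the number is at most proportional to the sum of the degrees of $c$ and of the preceding vertex. So there are $O(E)$ nonzero values $P''_u(y)$ in all. The length of $g$ ensures that they occur at points $y\ge1$.

In the second row, center a unit-length facility at each of these points $y$, and fill the gaps with fillers. Give the facility at $y$ a flow of $P_u''(y)/2$ to each $u$ in the first row. By (13), the gain of a move in the first row is the total potential after the move.

Finally, join consecutive facilities of the second row by a flow $\Omega'$. This row has at least three facilities, so any insertion in it separates some consecutive pair. The distance of that pair grows by at least $1/2$, and no consecutive pair gets closer. A sufficiently large, polynomially bounded $\Omega'$ therefore gives every insertion in the second row a positive gain.

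It follows that the graph has a triangle if and only if a best insertion has gain $-2\Omega$. Doubling all lengths and flows makes the data integral and multiplies all gains by 4. The instance has $n+m=O(E)$ and is built in $O(E\log E)$ time. □

## 4. Conclusions and future work

For nonnegative flows, a best insertion in the PROP can be found in time almost linear in the size of the instance, although the neighborhood has quadratic size. The same bound for interchanges would give an almost linear algorithm for 3SUM. The same bound for flows of both signs would give one for triangle detection.

Our results are asymptotic, and we have not tested the algorithm experimentally. Its overhead is large, and for dense flow matrices the procedure of [2] remains faster. For sparse instances with few distinct lengths, the simple variant at the end of Section 2 is the natural one to implement.

Two questions remain open. The first is whether the factor $4^{\sqrt{\log n}}$, which comes only from Proposition 2, can be replaced by a power of $\log n$. The second is whether the methods of [16,17] can find a best interchange in truly subquadratic time when $m=O(n)$.
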